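# Learning Rare Task Families In-Context: An Exact Depth Law for Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

One linear attention layer cannot both specialize fully to low-rank regression tasks and remain optimal on generic tasks. We determine what becomes of this trade-off at every depth. We study wide depth-$K$ linear attention, with all attention weights free, at the global minimum of the population loss. Inputs are Gaussian in dimension $D$, labels are noisy, and the context length is proportional to $D$. Tasks come from two Gaussian families of equal signal strength, one of which has frequency $\varepsilon$.

We prove that each factor of $D$ in rarity costs the rare family exactly two of the $(3^K-1)/2$ solver steps available to the network. Its error follows a staircase whose plateaus we compute. Learning begins at $\varepsilon\asymp D^{-\lfloor(3^K-3)/4\rfloor}$, and for vanishing $\varepsilon$ it costs nothing asymptotically on the common family. The same exponent governs the implicit regularization supplied by finite contexts. For low-rank versus isotropic tasks, the trade-off has size $\exp(-\Theta(3^K))$, whereas it stays of constant size for predictors that are linear in the labels.

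## 1 Introduction

In-context learning (ICL) lets a pretrained network solve a new problem from the examples in its prompt. The algorithm it applies to those examples depends on the tasks seen in pretraining. Linear regression [1] is the standard setting in which this dependence can be computed.

Takanami, Takahashi and Kabashima [2] carried out such a computation for tasks that share a low-dimensional subspace. Their replica analysis of one linear attention layer reaches two conclusions about tasks outside that subspace. The fluctuations of a finite context act as a ridge penalty, which stabilizes the predictor there. Moreover, specializing to the subspace reduces accuracy on generic tasks.

However, it is unclear whether these are properties of ICL or of a single layer. A pretraining corpus mixes task structures at very different frequencies, and a deeper network might recognize the structure of each prompt. This raises a quantitative question. How rare can a family of tasks be before pretraining sacrifices it to the common one?

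In this work we answer that question for linear attention of every depth and for two Gaussian task families of equal signal strength. The results concern noisy labels, proportional context length, and global or near-global minimizers of the population loss.

Our main tool is an inequality that compares a polynomial predictor under the two families, degree by degree. It shows that the trained network adds a gated correction to the optimal solver for the common family. The rarer the second family, the more degree the gate consumes (Section 4). The same inequality shows that the regularization found in [2] vanishes polynomially in $D$ once there are two layers (Section 5). Finally, it characterizes the specialization–robustness frontier at each depth (Section 6).

## 2 Related Work

**Solvable Models of ICL.** Linear attention can implement gradient methods [3, 4]. High-dimensional errors for one layer are derived in [2, 5]. Bordelon et al. [6] solve a reduced deep model whose prediction is linear in the labels. The effect studied here is absent from all label-linear models.

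**Task Shift and Task Mixtures.** One-layer models under structured or mismatched task distributions are analyzed in [7, 8]. A single-layer robustness theory in [9] leaves the deep case open. The idea that transformers select an algorithm in context is due to earlier work. Bai et al. [10] construct such networks, Yadlowsky et al. [11] observe selection after training on mixtures, and Vladymyrov et al. [12] find that linear transformers adapt to the noise level. Lin and Lee [13] analyze the Bayes predictor for mixture priors, and Raj and Reddy [14] connect depth with adaptive inference. We add matching upper and lower bounds, over all weights, on the frequency at which selection becomes optimal, together with the resulting errors.

**Polynomial Predictors.** The relation between multi-head linear attention and polynomials of the Gram matrix appears in [15, 16]. Optimizing over all low-degree estimators follows Schramm and Wein [17], and its connection to message passing follows Montanari and Wein [18]. Our single-family recursion is the familiar state evolution [19, 20]. We use these as tools and claim no novelty for them. Kalavasis et al. [21] prove general transfer inequalities for low-degree polynomials. Ours is specific to the prompt distribution, has the sharp power of $D$, and treats each degree separately.

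## 3 Model

### 3.1 Pretraining Phase

There is a **common family** $i=0$ and a **rare family** $i=1$. A prompt from family $i$ is generated as

$$w\sim\mathcal N(0,C_i),\qquad y=Xw+\sigma\eta,\qquad \eta\sim\mathcal N(0,I_L).$$

The rows $x_1,\dots,x_L$ of $X$ and the query $x$ are independent $\mathcal N(0,I_D/D)$ vectors. Every prompt has a fresh task. For a predictor $\hat y(X,y,x)$, set

$$\mathcal E_i(\hat y)=\mathbb E_i(\hat y-w^\top x)^2,\qquad \mathcal L_\varepsilon=(1-\varepsilon)\mathcal E_0+\varepsilon\,\mathcal E_1 .$$

Pretraining minimizes $\mathcal L_\varepsilon$. Noise in the query label only adds a constant.

### 3.2 Evaluation Protocol

We report $\mathcal E_0$ and $\mathcal E_1$. Our main example is the **low-rank setting** of [2]:

$$C_0=P/\rho,\qquad C_1=I_D,$$

where $P$ is an orthogonal projection of rank $\rho D$ and $\rho\in(0,1)$ is fixed. Write $P^\perp=I-P$. Then $\mathcal E_0$ is the in-distribution (IDG) error and $\mathcal E_1$ is the out-of-distribution (ODG) error. Unlike [2], we use the same length and noise level for test and pretraining prompts.

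### 3.3 Attention Architecture

The tokens $z_l=(x_l,y_l)$ and $z_{L+1}=(x,0)$ are padded with zeros to the width of the network. They form the columns of a matrix $Z$. Each of the $K$ layers applies

$$Z\mapsto Z+\frac1L\sum_h V_h\,Z\Lambda Z^\top Q_h\,Z,\qquad \Lambda=\operatorname{diag}(1,\dots,1,0).$$

Each head has its own unrestricted value matrix $V_h$ and key–query matrix $Q_h$. The mask $\Lambda$ is the usual one [4]. The prediction is the label coordinate of the query token. Define

$$k=\frac{3^K-1}{2},\qquad J=\Big\lfloor\frac{k-1}{2}\Big\rfloor=\Big\lfloor\frac{3^K-3}{4}\Big\rfloor .$$

Let $\mathcal P_K$ be the space of all polynomials of degree at most $3^K$ in $(X,y,x)$, and let $\hat y_\varepsilon$ minimize $\mathcal L_\varepsilon$ over $\mathcal P_K$. Lemma A.1 shows that every depth-$K$ network lies in $\mathcal P_K$. It also shows that a network with width and head count $D^{O(k)}$ can compute $\hat y_\varepsilon$. We call such networks **wide**.

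Thus $\hat y_\varepsilon$ is the globally optimal wide network. No polynomial architecture of the same degree has smaller loss.

### 3.4 High-Dimensional Analysis

Write $\tau(B)=\operatorname{tr}(B)/D$. Throughout, $D\to\infty$ under the following assumption.

**Assumption.** The ratio $\alpha=L/D>0$ and the noise level $\sigma>0$ are fixed. For a constant $\bar c$, the covariances and their difference $\Omega=C_1-C_0$ satisfy

$$\tau(C_0)=\tau(C_1)=1,\qquad \|C_i\|_{\rm op}\le\bar c,\qquad \tau(\Omega^2)\ge1/\bar c .$$

The covariances need not commute. The letter $c$ denotes constants that depend only on $(\alpha,\sigma,\bar c)$. When $K$ is fixed, constants in $O(\cdot)$ may also depend on $K$.

A **$d$-step solver** is a predictor $x^\top G(X)y$ in which $G$ is a $D\times L$ matrix of polynomials of degree at most $2d-1$. An example is $d$ steps of preconditioned gradient descent from zero. Let $\mathcal G_d$ be the space of such $G$, with $\mathcal G_d=\{0\}$ for $d\le0$. Put

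$$\mathcal R_i(G)=\mathcal E_i(x^\top Gy),\qquad G^i_d=\arg\min_{G\in\mathcal G_d}\mathcal R_i(G).$$

For fixed $d$, the error of $G^i_d$ is $e^i_d+O(1/D)$, where $e^i_0=1$ and

$$S^i_t=\alpha C_i+(\sigma^2+e^i_{t-1})I,\qquad B^i_t=C_i(S^i_t)^{-1},\qquad e^i_t=1-\alpha\tau(C_iB^i_t).\tag{1}$$

The limit $e^i_\infty$ is the Bayes error of family $i$, up to $o(1)$. Both facts are proved in Appendix D. We set $q=1/\max(\alpha,1+\sigma^2)<1$.

## 4 Decomposition of the Trained Predictor

We first define the plateau values. Abbreviate $B_t=B^0_t$ and set $B_0=0$. The error of the $t$-step solver $G^0_t$ on the rare family is described by

$$m_0=1,\qquad m_t=\tau\big((I-\alpha B_t)^2C_1\big)+\alpha(\sigma^2+m_{t-1})\tau(B_t^2).\tag{2}$$

For $0\le d\le k$, start from $p_0=\alpha\tau(B_{k-d}C_1)$ and $v_0=m_{k-d}-1+2p_0$. For $t=1,\dots,d$, with $B=B_{k-d+t}$, iterate

$$p_t=\alpha p_{t-1}\tau(BB^1_t),\qquad v_t=\alpha v_{t-1}\tau(B^2)-\alpha p_{t-1}^2\tau\big(B^2(S^1_t)^{-1}\big).\tag{3}$$

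Set $\Phi_{k,d}=e^1_d-2p_d+v_d$. In particular, $\Phi_{k,0}=m_k$ and $\Phi_{k,k}=e^1_k$.

We also need a statistic that tells the families apart:

$$g=\frac{T-\mathbb E_0T}{\mathbb E_1T-\mathbb E_0T},\qquad T=y^\top X\Omega X^\top y .$$

This **gate** has degree four. It equals $0$ on the common family and $1$ on the rare family, up to fluctuations of order $D^{-1/2}$.

**Theorem 1 (Rarity Costs Solver Steps).** *Fix $K$ and suppose that one of the following holds.*

1. *For an integer $1\le j\le J$, we have $\varepsilon D^{j}\to\infty$ and $\varepsilon D^{j-1}\to0$. In this case set $d=k-2j$.*
2. *We have $\varepsilon D^J\to0$. In this case set $j=J+1$ and $d=0$.*

*Let $U_d$ minimize $\mathcal R_1(G^0_k+U)$ over $U\in\mathcal G_d$. Then, in mean square under each family,*

$$\hat y_\varepsilon=x^\top G^0_k\,y+g^{\,j}\,x^\top U_d\,y+o(1).\tag{4}$$

*The errors are*

$$\mathcal E_0(\hat y_\varepsilon)=e^0_k+o(1),\qquad \mathcal E_1(\hat y_\varepsilon)=\Phi_{k,d}+o(1),\tag{5}$$

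*and $\Phi_{k,d}\le e^1_\infty+cq^d$.*

The results of the main text are proved in Appendix E.

**The Specialist.** The first term of (4) is the predictor obtained with no rare tasks at all. It uses all $k$ steps, and mixing leaves its limiting error unchanged.

**The Gated Correction.** The second term acts on rare prompts. Its leakage into common prompts costs $O(D^{-j})$, while its benefit is of order $\varepsilon$. The gate must therefore be raised to a power $j$ with $D^{-j}\ll\varepsilon$. This consumes degree $4j$, or $2j$ solver steps. Other gates would give the same limit in (4). The main content of the theorem is that no choice of weights separates the families more cheaply.

**Corollary 2 (Staircase for Low-Rank Tasks).** *In the low-rank setting and under the hypotheses of Theorem 1, write $\hat y_\varepsilon=x^\top f$. Then*

$$\frac1D\,\mathbb E_1\big|P^\perp(f-w)\big|^2\to(1-\rho)\,e^1_d,\qquad e^1_t=\frac{\sigma^2+e^1_{t-1}}{\alpha+\sigma^2+e^1_{t-1}} .$$

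*The limiting ODG error drops strictly as $\varepsilon$ increases through each of the scales $D^{-J},\dots,D^{-1}$.*

| Depth $K$ | Solver steps $k$ | Frequency at which learning begins |
|---|---|---|
| 1 | 1 | constant |
| 2 | 4 | $D^{-1}$ |
| 3 | 13 | $D^{-6}$ |
| 4 | 40 | $D^{-19}$ |

For example, take $K=2$, $\rho=1/2$, $\alpha=4$ and $\sigma^2=1/4$. As $\varepsilon$ passes $1/D$, the limiting ODG error falls from $0.600$ to $0.106$, while the IDG error stays at $0.034$. Training the same network on generic tasks alone gives an ODG error of $0.077$.

When the depth grows, the staircase becomes a single sharp transition on the logarithmic scale.

**Theorem 3 (Sharp Threshold at Growing Depth).** *Let $K\to\infty$ with $K=o(\log D)$, let $0<\varepsilon\le1/2$, and fix $\delta>0$.*

1. *If $\log(1/\varepsilon)\le(\frac14-\delta)\,3^K\log D$, then $\mathcal E_i(\hat y_\varepsilon)=e^i_\infty+o(1)$ for both families.*
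2. *If $\log(1/\varepsilon)\ge(\frac14+\delta)\,3^K\log D$, then $\mathbb E_1(\hat y_\varepsilon-\hat y_0)^2\to0$.*

In the first case the network is asymptotically Bayes optimal on both families. In the second it behaves as if the rare family had never been shown.

Theorem 1 does not require exact minimization or infinite data. For moderately rare tasks it does not require a wide network either.

**Proposition 4 (Reaching the Minimizer).** *Assume the hypotheses of Theorem 1 and $\varepsilon>0$. Then (4) and (5) hold for every $\hat y\in\mathcal P_K$ with $\mathcal L_\varepsilon(\hat y)\le\mathcal L_\varepsilon(\hat y_\varepsilon)+o(\varepsilon)$. This accuracy is attained in each of the following cases.*

1. *In a wide network, the last-layer value matrices are trained to convergence by population gradient flow. This holds for Lebesgue-almost every fixed value of the other weights.*
2. *A wide network minimizes the empirical squared error on $M$ independent prompts, where $M\varepsilon^2/D^{4k+2}\to\infty$. Here the conclusion holds in probability.*
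3. *The frequency satisfies $\varepsilon D^2\to\infty$, and the loss is minimized to within $o(\varepsilon)$ over networks of any given width at least $a_KD$ with at least $a_K$ heads per layer. The constant $a_K$ depends only on $K$.*

In particular, the two-layer transition at $\varepsilon\asymp1/D$ already occurs at width $O(D)$ with boundedly many heads.

## 5 Depth Weakens Implicit Regularization

Suppose that pretraining uses only the common family. Changing the optimal predictor by $\psi\in\mathcal P_K$ raises the loss by exactly $\mathbb E_0\psi^2$. We measure how firmly the loss controls behavior on the other family by

$$\lambda_K=\inf_{\psi}\frac{\mathbb E_0\psi^2}{\mathbb E_1\psi^2}.$$

The infimum runs over nonzero outputs of wide depth-$K$ networks that are odd in the labels, as the optimum is.

In the low-rank setting, the one-layer perturbation $\psi=x^\top P^\perp X^\top y$ has limiting ratio $(1+\sigma^2)/(\alpha+1+\sigma^2)$. This is the effective ridge penalty of order $1/\alpha$ found in [2].

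**Theorem 5 (Strength of the Regularization).** *For every fixed $K$, $\lambda_K=\Theta(D^{-J})$.*

**Implications.** Among label-odd networks, an excess pretraining loss of $o(D^{-J})$ determines the predictions on the unseen family, and this exponent cannot be improved. For $K\ge2$ there are networks whose excess loss tends to zero while their error on the unseen family diverges.

The frequency at which learning begins has the same order as $\lambda_K$. The penalty that stabilizes a network off its training distribution is also the penalty that rare tasks must overcome.

## 6 Trade-offs from Depth

We now keep $\varepsilon$ fixed and ask which pairs of errors are possible. For a class $\mathcal C$ of predictors, define

$$\operatorname{Gap}(\mathcal C)=\inf_{\hat y\in\mathcal C}\ \max_{i\in\{0,1\}}\Big[\mathcal E_i(\hat y)-\inf_{\mathcal C}\mathcal E_i\Big].$$

Let $\mathcal N_K$ be the class of wide depth-$K$ networks. Let $\mathcal C_{\rm lin}$ consist of all square-integrable predictors that are linear in $y$, with arbitrary dependence on $(X,x)$. This class contains the reduced models of [2, 6] at every depth.

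**Theorem 6 (Specialization and Robustness).** *Fix $K$.*

1. *For fixed $\varepsilon\in(0,1)$,*
$$\mathcal L_\varepsilon(\hat y_\varepsilon)=\min\big\{(1-\varepsilon)\mathcal R_0(G)+\varepsilon\mathcal R_1(G'):\ G,G'\in\mathcal G_k,\ G'-G\in\mathcal G_{k-2}\big\}+O(D^{-1/2}).$$
2. *In the low-rank setting, put $\theta=\alpha/(\alpha+1+\sigma^2)^2$. Then*
$$\tfrac14\sigma^2(1-\rho)\theta^k-o(1)\le\operatorname{Gap}(\mathcal N_K)\le cq^k+o(1),$$
$$\operatorname{Gap}(\mathcal C_{\rm lin})\ge\tfrac14\sigma^2(1-\rho)\theta-o(1).$$

A deep network can thus run two different solvers, provided that they agree in their two highest steps. With one layer there is only one step, so the solvers coincide. The conflict observed in [2] survives at every finite depth, but it is doubly exponentially small in $K$. Depth helps here because it makes the prediction nonlinear in the labels.

**Implications for Data Mixtures.** Consider the low-rank setting with generic tasks at frequency $\varepsilon=D^{-\gamma}$, where $\gamma>0$ is not an integer. These tasks change the limiting ODG error if and only if

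$$3^K\ge4\lceil\gamma\rceil+3 .$$

Below this depth, extra width does not help the population minimizer. At or above it, a vanishing share of generic data improves robustness with no limiting loss of specialization.

## 7 Conclusion

For wide linear attention trained on two Gaussian task families, the exponent $\lfloor(3^K-3)/4\rfloor$ determines both how rare a learnable family can be and how weakly pretraining constrains behavior on an unseen one. Between the critical frequencies, the errors are given by an explicit recursion.

We have not computed the crossover inside the windows $\varepsilon\asymp D^{-j}$. The proofs also do not cover noiseless labels, finite task pools, or joint gradient training of all layers. Softmax and ReLU networks are not polynomial and may have different thresholds.

---

# Supplementary Materials

## A Equivalence of Wide Networks to Polynomial Predictors

Let $\Gamma=\sum_{l\le L}z_lz_l^\top$. A **path of length $s$** is a product $R_0\Gamma R_1\cdots\Gamma R_s$ with constant $(D+1)\times(D+1)$ matrices $R_t$. A **path term** is the label coordinate of $\mathsf p\,z_{L+1}$, where $\mathsf p$ is a path of length between $1$ and $k$.

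**Lemma A.1.**

1. *Every depth-$K$ network computes $x^\top f(\Gamma)$ for a polynomial $f$ with $\deg f\le k$ and $f(0)=0$.*
2. *A sum of $N$ path terms is computed by a depth-$K$ network with at most $kN$ heads and width $(kN+1)(D+1)$. Every function of the form in part 1 is such a sum, with $N\le D(D+2)^{2k}$.*
3. *The minimizer $\hat y_\varepsilon$ over $\mathcal P_K$ is unique, is odd in $y$, and has the form in part 1.*

*Proof.* Put $k_t=(3^t-1)/2$, so that $k_{t+1}=3k_t+1$.

(1) After $t$ layers, token $l$ equals $F_t(\Gamma)z_l$. Here $F_0$ is the padding map and

$$F_{t+1}=F_t+\frac1L\sum_hV_hF_t\Gamma F_t^\top Q_hF_t .$$

Hence $\deg F_t\le k_t$ and $F_t(0)=F_0$. The label coordinate of $z_{L+1}$ is zero, which gives $f(0)=0$.

(2) We show by induction that $t$ layers can write $\mathsf p z_l$ into a fresh block of $D+1$ coordinates, for all $l$, whenever $\mathsf p$ has length $1\le s\le k_t$. Factor $\mathsf p=\mathsf p_1\Gamma\mathsf p_2^\top\mathsf p_3$ into paths of length at most $k_{t-1}$. Paths of length zero are read from the input block, and the others are available by induction. One head with values $\mathsf p_1z_l$, keys $\mathsf p_2z_l$ and queries $\mathsf p_3z_l$ then produces $\mathsf pz_l$, after rescaling by $L$. This uses one head and one block per factor $\Gamma$.

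The final head of each path is placed in layer $K$ and writes to the label coordinate. Choosing matrix units for the $R_t$ gives every monomial $\Gamma_{a_1b_1}\cdots\Gamma_{a_sb_s}x_a$.

(3) Since $\sigma>0$, the prompt has a density, so the loss is strictly convex on $\mathcal P_K$. Orthogonal projection onto functions linear in $x$ preserves $\mathcal P_K$ and increases neither error. Thus $\hat y_\varepsilon=x^\top f(X,y)$ with $\deg f\le2k$.

By uniqueness, $f$ is odd in $y$ and is invariant under $(X,y)\mapsto(OX,Oy)$ for every orthogonal $O$. The first fundamental theorem for the orthogonal group [22] states that such an invariant polynomial is a polynomial in the Gram matrix $\Gamma$. Comparing homogeneous parts shows that its degree in $\Gamma$ is at most $k$. Oddness removes the constant term. ∎

We call a network wide if it has the width and head count in part 2 for the largest $N$. Thus $\mathcal N_K$ is the linear space described in part 1.

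## B Preliminary Lemmas

Let $\mathcal F_k$ be the space of $\mathbb R^D$-valued polynomials in $(X,y)$ of degree at most $2k$. For vector-valued $f$ and matrix-valued $G(X)$, write

$$\|f\|_i^2=\frac1D\mathbb E_i|f|^2,\qquad \|G\|^2=\frac1D\mathbb E\|G\|_F^2 .$$

We abbreviate $\mathcal E_i(f)=\mathcal E_i(x^\top f)=\|f-w\|_i^2$. Let $\Pi_d$ be the orthogonal projection onto $\mathcal G_d$ for the norm $\|\cdot\|$.

Given $X$, the labels under family $i$ have law $\mathcal N(0,\Sigma_i)$, where $\Sigma_i=XC_iX^\top+\sigma^2I$. The posterior mean of $w$ is $G^i_\infty y$, with $G^i_\infty=C_iX^\top\Sigma_i^{-1}$. Put $\Delta=\Sigma_1-\Sigma_0=X\Omega X^\top$.

We use four standard Gaussian facts [23, 24].

- **Hypercontractivity.** A scalar or vector polynomial $\psi$ of degree $n$ in Gaussian variables satisfies $\|\psi\|_{L^p}\le(p-1)^{n/2}\|\psi\|_{L^2}$ for $p\ge2$.
- **Operator norm.** We have $\mathbb P(\|X\|_{\rm op}>1+\sqrt\alpha+t)\le e^{-Dt^2/2}$. Hence $\mathbb E\|X\|_{\rm op}^p\le c^p$ for $1\le p\le4D$.
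- **Poincaré inequality.** We have $\operatorname{Var}\phi(X)\le D^{-1}\mathbb E\|\nabla\phi\|_F^2$. Hence the trace of a fixed product of $X$, $X^\top$ and bounded deterministic matrices has variance $O(1)$.
- **Hermite expansion.** For $y\sim\mathcal N(0,\Sigma)$ and a scalar polynomial $h$,
$$\mathbb Eh^2=\sum_{s\ge0}\frac1{s!}\big\langle\mathbb E\nabla^sh,\ \Sigma^{\otimes s}\,\mathbb E\nabla^sh\big\rangle.\tag{6}$$

**Lemma B.1 (Linear Part).** *For $f\in\mathcal F_k$, the matrix $\mathcal T_if=\mathbb E_i[\nabla_yf\mid X]$ belongs to $\mathcal G_k$, and*

$$\mathcal E_i(f)=\mathcal R_i(\mathcal T_if)+\|f-(\mathcal T_if)y\|_i^2,\tag{7}$$

$$\mathcal E_i(f)=\mathcal R_i(G^i_k)+\|f-G^i_ky\|_i^2.\tag{8}$$

*If $k=o(D)$ and $D$ is large, every $G\in\mathcal G_k$ satisfies*

$$\sigma\|G\|\le\|Gy\|_i\le c\|G\|.\tag{9}$$

*Proof.* By Wick's formula, the conditional expectation replaces each pair of labels by an entry of $\Sigma_i$, which has degree at most two in $X$. Thus $\deg\mathcal T_if\le2k-1$.

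Gaussian integration by parts shows that, given $X$, the function $f-(\mathcal T_if)y$ is orthogonal to all linear functions of $y$. The posterior mean of $w$ is linear in $y$, so (7) follows. Consequently $G^i_ky$ is the orthogonal projection of $w$ onto $\mathcal F_k$, which gives (8).

Finally, $\|Gy\|_i^2=\mathbb E\operatorname{tr}(G\Sigma_iG^\top)/D\ge\sigma^2\|G\|^2$. The event $\|X\|_{\rm op}\le2+\sqrt\alpha$ contributes at most $c\|G\|^2$ to this expectation. By Hölder's inequality and hypercontractivity, its complement contributes at most $c\,9^ke^{-D/8}\|G\|^2$. ∎

Since $\sigma^2\|G^i_k\|^2\le\mathcal R_i(G^i_k)\le1$, inequality (9) also gives $\mathcal R_1(G^0_k)\le c$.

**Lemma B.2 (Gate).** *Let $U(X)$ have bounded degree and $\|U\|=O(1)$. Uniformly in $j\ge1$,*

$$\|g^jUy\|_0\le O(1)\big(cj^3/\sqrt D\big)^j,\qquad \|(g^j-1)Uy\|_1\le O(1)\Big[\big(1+cj^3/\sqrt D\big)^j-1\Big].$$

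*Proof.* Because $\operatorname{tr}\Omega=0$,

$$\mathbb E_1T-\mathbb E_0T=\mathbb E\operatorname{tr}\Delta^2=\frac{L(L+1)}{D}\,\tau(\Omega^2)\ge D/c .$$

Given $X$, the variance of $T$ is $2\operatorname{tr}\big((\Delta\Sigma_i)^2\big)$, which has expectation $O(D)$. The conditional mean $\operatorname{tr}(\Delta\Sigma_i)$ has variance $O(1)$. Hence $\mathbb E_i(g-i)^2\le c/D$.

Under either family, $g$ has degree at most six in the Gaussian variables $(X,w,\eta)$. Therefore $\|g-i\|_{L^p}\le cp^3/\sqrt D$ under family $i$. Apply Cauchy–Schwarz, using $\mathbb E_i|Uy|^4=O(D^2)$. For the second bound, first expand $g^j-1$ in powers of $g-1$. ∎

## C The Transfer Inequality

Write $c_k$ for a quantity bounded by $(ck)^{ck}$.

**Proposition C.1.** *Let $2k\le D$ and $h\in\mathcal F_k$.*

1. *For every integer $j\ge1$, $\ \|(1-\Pi_{k-2j})\mathcal T_1h\|\le c_kD^{(j-1)/2}\|h\|_0$.*
2. *We have $\|(1-\Pi_{k-2})(\mathcal T_1h-\mathcal T_0h)\|\le c_kD^{-1/2}\|h\|_0$.*
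3. *If $h$ is odd in $y$, then $\|h\|_1\le c_kD^{J/2}\|h\|_0$.*

*Proof.* All squared norms are sums over output coordinates, so it suffices to treat a scalar polynomial $h$.

**Step 1: Common coordinates for the two families.** Put $\xi=\sqrt DX$. On polynomials in $(\xi,y)$, define

$$\|F\|_\flat^2=\sum_{s\ge0}\frac1{s!}\,\mathbb E_X\big|\nabla_y^sF(X,0)\big|^2 .$$

The products $\mathrm{He}_\beta(\xi)\,y^\gamma$ of Hermite polynomials and monomials form an orthogonal basis, with squared norms $\beta!\,\gamma!$. We call $|\beta|+|\gamma|$ the **grade** of a basis element. The elements of grade at most $n$ span the polynomials of degree at most $n$.

Define

$$\mathcal S_ih=\exp\Big(\tfrac12\sum_{l,l'}(\Sigma_i)_{ll'}\partial_{y_l}\partial_{y_{l'}}\Big)h .$$

Equivalently, $\mathcal S_ih(X,y)$ is the average of $h(X,y+y')$ over $y'\sim\mathcal N(0,\Sigma_i)$. This operator does not increase the degree and preserves parity in $y$. The part of $\mathcal S_ih$ that is linear in $y$ is $(\mathcal T_ih)y$.

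By (6),

$$c^{-k}\|\mathcal S_ih\|_\flat^2\le\mathbb E_ih^2\le c^k\|\mathcal S_ih\|_\flat^2.\tag{10}$$

The lower bound uses $\Sigma_i\succeq\sigma^2I$. For the upper bound, let $F_s=\nabla_y^s\mathcal S_ih(X,0)$ with $s\le2k$. Cauchy–Schwarz and hypercontractivity give $\mathbb E\big[\|\Sigma_i\|_{\rm op}^s|F_s|^2\big]\le c^s\,9^k\,\mathbb E|F_s|^2$.

For fixed $X$, the exponents defining $\mathcal S_0$ and $\mathcal S_1$ commute. Hence

$$\mathcal S_1=e^{\mathcal A}\mathcal S_0,\qquad \mathcal A=\tfrac12\sum_{l,l'}\Delta_{ll'}\partial_{y_l}\partial_{y_{l'}} .\tag{11}$$

**Step 2: Splitting $\mathcal A$ by grade.** Rotate the input coordinates so that $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_D)$. Let $\partial_{la}=\partial/\partial\xi_{la}$, and let $\partial_{la}^*$ be its adjoint for $\|\cdot\|_\flat$. Multiplication by $\xi_{la}$ equals $\partial_{la}+\partial_{la}^*$, so

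$$\xi_{la}\xi_{l'a}=\partial_{la}\partial_{l'a}+\partial^*_{la}\partial_{l'a}+\partial^*_{l'a}\partial_{la}+\partial^*_{la}\partial^*_{l'a}+\delta_{ll'} .$$

Insert this in $\Delta_{ll'}=D^{-1}\sum_a\omega_a\xi_{la}\xi_{l'a}$. The last term disappears because $\sum_a\omega_a=0$. We obtain $\mathcal A=\mathcal A_4+\mathcal A_2+\mathcal A_0$, where

$$\mathcal A_4=\frac1{2D}\sum_{a,l,l'}\omega_a\,\partial_{la}\partial_{l'a}\partial_{y_l}\partial_{y_{l'}},$$

$$\mathcal A_2=\frac1{D}\sum_{a,l,l'}\omega_a\,\partial^*_{la}\partial_{l'a}\partial_{y_l}\partial_{y_{l'}},$$

$$\mathcal A_0=\frac1{2D}\sum_{a,l,l'}\omega_a\,\partial^*_{la}\partial^*_{l'a}\partial_{y_l}\partial_{y_{l'}} .$$

The operator $\mathcal A_s$ lowers the grade by exactly $s$. Each of the three lowers the degree in $y$ by two.

We bound their norms on polynomials of degree at most $2k$. The basis above shows that $\sum_\nu\|\partial_\nu F\|_\flat^2\le2k\|F\|_\flat^2$, where $\nu$ runs over all variables. Consider an operator $\mathcal O=\sum_{\mathbf u,\mathbf v}W_{\mathbf{uv}}\partial^*_{\mathbf u}\partial_{\mathbf v}$, indexed by ordered tuples of variables with fixed lengths adding to four. Then

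$$|\langle F',\mathcal OF\rangle_\flat|=\Big|\sum_{\mathbf u,\mathbf v}W_{\mathbf{uv}}\langle\partial_{\mathbf u}F',\partial_{\mathbf v}F\rangle_\flat\Big|\le(2k)^2\,\|W\|_{\rm op}\,\|F'\|_\flat\|F\|_\flat .$$

The three coefficient matrices are as follows.

- For $\mathcal A_4$, the matrix $W$ is a single row of norm $L\|\Omega\|_F/(2D)$.
- For $\mathcal A_2$, row $(l,a)$ has $L$ entries equal to $\omega_a/D$. Distinct rows have disjoint supports, so $\|W\|_{\rm op}\le\sqrt L\|\Omega\|_{\rm op}/D$.
- For $\mathcal A_0$, column $(l,l')$ has entries $\omega_a/(2D)$, for $a\le D$. Distinct columns have disjoint supports, so $\|W\|_{\rm op}=\|\Omega\|_F/(2D)$.

Therefore

$$\|\mathcal A_4\|\le ck^2D^{1/2},\qquad \|\mathcal A_2\|+\|\mathcal A_0\|\le ck^2D^{-1/2}.\tag{12}$$

Thus every gain of a factor $\sqrt D$ uses up four units of grade.

**Step 3: Expansion.** On polynomials of degree at most $2k$ we have $\mathcal A^{k+1}=0$. Hence $e^{\mathcal A}$ is a sum of at most $3^{k+1}$ products of $\mathcal A_4,\mathcal A_2,\mathcal A_0$. Each product has at most $k$ factors and a coefficient at most one.

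Apply this expansion to $F=\mathcal S_0h$. A product with at least $j$ factors $\mathcal A_4$ has output of grade at most $2k-4j$. By (12), the remaining products have total norm at most $c_kD^{(j-1)/2}$. So the component of $\mathcal S_1h$ of grade greater than $2k-4j$ has norm at most $c_kD^{(j-1)/2}\|F\|_\flat$.

The part of this component that is linear in $y$ consists of the Hermite degrees greater than $2(k-2j)-1$ in $\mathcal T_1h$. Together with (10), this proves part 1.

For part 2, apply the same argument with $j=1$ to $e^{\mathcal A}-1$. Every contributing product is nonempty and contains no $\mathcal A_4$, so it has norm at most $c_kD^{-1/2}$.

For part 3, a product with $J+1$ or more factors $\mathcal A_4$ has output of grade at most $2k-4(J+1)\le0$. That output is also odd in $y$, so it vanishes. Thus $\|\mathcal S_1h\|_\flat\le c_kD^{J/2}\|F\|_\flat$, and (10) completes the proof. ∎

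## D Errors of the Optimal Solvers

In this appendix $k$ is fixed.

**Proposition D.1.** *For $0\le d\le k$,*

$$\mathcal R_i(G^i_k)=e^i_k+O(1/D),\qquad \mathcal R_1(G^0_k+U_d)=\Phi_{k,d}+O(1/D).$$

*Moreover, $0\le e^i_k-e^i_\infty\le q^k$, $\ \mathcal R_i(G^i_\infty)=e^i_\infty+o(1)$, and $\Phi_{k,d}\le e^1_\infty+cq^d$.*

The following subsections prove this proposition.

### D.1 Product Rules

For a homogeneous polynomial $W(X)$ of degree $n$, let ${:}W{:}$ be its component of Hermite degree $n$. For a tensor $a=T_1\otimes\cdots\otimes T_s$ of deterministic $D\times D$ matrices, define

$$\mathsf M(a)={:}\,T_1X^\top XT_2\cdots X^\top XT_s\,{:},\qquad \mathsf N(a)={:}\,T_1X^\top XT_2\cdots X^\top XT_sX^\top{:}$$

and extend linearly. These have Hermite degrees $2s-2$ and $2s-1$. Set $\mathsf N(a)=0$ for tensors of order zero.

Tensors carry the inner product induced by $\langle T,T'\rangle=\tau(TT'^\top)$. Right multiplication by a matrix acts on the last factor, and $\tau_*$ applies $\tau$ to the last factor. All tensors to which we apply $\mathsf M$ and $\mathsf N$ are sums of $O(1)$ products of matrices with bounded operator norms.

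Write $\approx$ for equality up to $O(1/D)$ in the norm $\|\cdot\|$. Multiplication by $X$ or $X^\top$ preserves this relation for polynomials of bounded degree, by hypercontractivity. We claim that

$$\mathsf N(a)X\approx\mathsf M(a\otimes I)+\alpha\mathsf M(a),\qquad \mathsf M(a)X^\top\approx\mathsf N(a)+\mathsf N(\tau_*a).\tag{13}$$

To prove this, use the Hermite recurrence

$${:}W{:}\,X_{la}={:}WX_{la}{:}+D^{-1}\,{:}\,\partial W/\partial X_{la}\,{:}\,.$$

The derivative deletes one factor $X$ or $X^\top$ from $W$. Let $U$ and $V$ be the products to its left and right. The resulting term is ${:}U\operatorname{tr}V{:}/D$ if the deleted factor is the transpose of the new factor, and ${:}UV^\top{:}/D$ otherwise. Terms of the second kind have norm $O(1/D)$.

For a term of the first kind with $\deg V>0$, we may replace $\operatorname{tr}V$ by $\operatorname{tr}V-\mathbb E\operatorname{tr}V$ without changing the top Hermite component. The Poincaré inequality and hypercontractivity then bound the term by $O(1/D)$. Only deletion of the last random factor remains. There $V=I_L$ in the first identity and $V=T_s$ in the second, which proves (13).

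For tensors of the same order, orthogonality of Hermite degrees and (13) give

$$\langle\mathsf N(a),\mathsf N(a')\rangle=\langle\mathsf N(a)X,\mathsf M(a')\rangle=\alpha\langle\mathsf M(a),\mathsf M(a')\rangle+O(1/D),$$

$$\langle\mathsf M(a\otimes T),\mathsf M(a'\otimes T')\rangle=\langle\mathsf M(a\otimes TT'^\top)X^\top,\mathsf N(a')\rangle=\tau(TT'^\top)\langle\mathsf N(a),\mathsf N(a')\rangle+O(1/D).$$

By induction, for tensors of order $s\ge1$,

$$\langle\mathsf M(a),\mathsf M(a')\rangle=\alpha^{s-1}\langle a,a'\rangle+O(1/D),\qquad \langle\mathsf N(a),\mathsf N(a')\rangle=\alpha^s\langle a,a'\rangle+O(1/D).\tag{14}$$

### D.2 Reduction to a Quadratic Chain

Fix one family and drop its index. Its risk is

$$\mathcal R(G)=\|(I-GX)C^{1/2}\|^2+\sigma^2\|G\|^2 .$$

Take tensors $a_s$ of order $s$, with $a_0=1$ and $a_{k+1}=0$. Put

$$G(a)=\sum_{s=1}^k(-1)^{s-1}\mathsf N(a_s),\qquad r_s=a_s\otimes I-\alpha a_{s+1}\quad(0\le s\le k),\qquad r_{k+1}=0 .$$

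By (13), $I-G(a)X\approx\sum_{s=0}^k(-1)^s\mathsf M(r_s)$. Hence (14) gives $\mathcal R(G(a))=\mathsf E(a)+O(1/D)$, where

$$\mathsf E(a)=\sum_{s=0}^k\alpha^s\Big[\langle r_s,r_sC\rangle+\alpha\sigma^2\|a_{s+1}\|^2\Big].\tag{15}$$

A second use of (13) gives the gradient of $\mathcal R$ at $G=G(a)$:

$$\tfrac12\nabla\mathcal R=\sigma^2G-(I-GX)CX^\top\approx\sum_{s=1}^{k+1}(-1)^{s-1}\mathsf N(\zeta_s),\qquad \zeta_s=\sigma^2a_s-r_{s-1}C+\tau_*(r_sC).\tag{16}$$

Direct differentiation shows that $\nabla_{a_s}\mathsf E=2\alpha^s\zeta_s$ for $1\le s\le k$.

Suppose that $a_1,\dots,a_d$ minimize (15) with the other tensors fixed. Then $\zeta_1=\dots=\zeta_d=0$. The remaining terms of (16) have Hermite degree greater than $2d-1$, so $\|\Pi_d\nabla\mathcal R\|=O(1/D)$. Since $\mathcal R$ is strongly convex,

$$G(a)\approx\arg\min\{\mathcal R(G):G\in G(a)+\mathcal G_d\}.\tag{17}$$

### D.3 Solving the Chain

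Let $V_s(a_s)$ be the sum of the terms in (15) with index at least $s$, divided by $\alpha^s$ and minimized over the later free tensors. Suppose that $a_{s+1}$ is free and that, for a tensor $u$ and a symmetric matrix $B$,

$$V_{s+1}(a')=e\|a'\|^2-2p\langle a',u\otimes B\rangle+v\|u\otimes B\|^2 .$$

With $S=\alpha C+(\sigma^2+e)I$, the quantity to minimize over $a'$ is

$$\|a\|^2-2\alpha\langle a',\,a\otimes C+p\,u\otimes B\rangle+\alpha\langle a',a'S\rangle+\alpha v\tau(B^2)\|u\|^2 .$$

The minimizer is $a'=(a\otimes C+p\,u\otimes B)S^{-1}$, and

$$V_s(a)=\big[1-\alpha\tau(C^2S^{-1})\big]\|a\|^2-2\alpha p\,\tau(BCS^{-1})\langle a,u\rangle+\alpha\big[v\tau(B^2)-p^2\tau(B^2S^{-1})\big]\|u\|^2.\tag{18}$$

The minimizers so obtained are sums of boundedly many products of bounded matrices, as (13) requires.

**One family.** Let all tensors be free. Start from $V_k(a)=\|a\|^2$, so that $p=v=0$. Then (18) is recursion (1), and the minimizer is

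$$u^i_s=B^i_k\otimes B^i_{k-1}\otimes\cdots\otimes B^i_{k-s+1}.$$

By (17),

$$G^i_k\approx G(u^i),\qquad \mathcal R_i(G^i_k)=e^i_k+O(1/D).\tag{19}$$

**The correction.** Now take $C=C_1$ and fix $a_s=u^0_s$ for $s>d$. Expanding (15) gives

$$V_d(a)=\|a\|^2-2p_0\langle a,u^0_d\rangle+v_0\|u^0_d\|^2,\qquad p_0=\alpha\tau(B_{k-d}C_1).$$

Recursion (2) gives $V_d(u^0_d)=m_{k-d}\|u^0_d\|^2$, so $v_0=m_{k-d}-1+2p_0$. Applying (18) $d$ times gives (3), and $V_0(1)=\Phi_{k,d}$.

By (9) and (19), replacing $G(u^0)$ with $G^0_k$ moves the constrained minimizer by $O(1/D)$. Hence the minimizing chain $a$ satisfies

$$G^0_k+U_d\approx G(a),\qquad \mathcal R_1(G^0_k+U_d)=\Phi_{k,d}+O(1/D).\tag{20}$$

### D.4 Convergence Rates

The update $e^i_{t-1}\mapsto e^i_t$ is increasing, and $e^i_1\le e^i_0$. Thus $e^i_t$ decreases. Since $e^i_t=(\sigma^2+e^i_{t-1})\tau(B^i_t)$ and $0\preceq\alpha B^i_t\preceq I$,

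$$\alpha\tau\big((B^i_t)^2\big)\le\tau(B^i_t)\le q\qquad(1\le t\le\infty).$$

On $[e^i_\infty,1]$, the derivative of the update is at most $\alpha\tau((B^i_\infty)^2)\le q$. Therefore $e^i_t-e^i_\infty\le q^t$.

Next, $m_t\le1+q(\sigma^2+m_{t-1})$, so $m_t\le c$. Also $0\le p_0\le1$, and (3) gives $p_t\ge0$ and $v_t\le cq^t$. Hence $\Phi_{k,d}\le e^1_\infty+cq^d$.

Finally, at $a=u^i$ only $\zeta_{k+1}=-u^i_k\otimes C_i$ survives in (16). By (14) and strong convexity,

$$0\le\mathcal R_i(G(u^i))-\mathcal R_i(G^i_\infty)\le cq^k+O(1/D).$$

Letting $D\to\infty$ and then $k\to\infty$ gives $\mathcal R_i(G^i_\infty)=e^i_\infty+o(1)$. This proves Proposition D.1. ∎

## E Proofs of the Main Results

Write $\hat y_\varepsilon=x^\top f$ and $h=f-G^0_ky$. By (8), optimality of $f$ means that every $h'\in\mathcal F_k$ satisfies

$$(1-\varepsilon)\|h\|_0^2+\varepsilon\,\mathcal E_1(f)\le(1-\varepsilon)\|h'\|_0^2+\varepsilon\,\mathcal E_1(G^0_ky+h').\tag{21}$$

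For $0<\varepsilon\le1/2$, the choice $h'=0$ gives

$$\|h\|_0^2\le c\varepsilon,\qquad \mathcal E_1(f)\le\mathcal R_1(G^0_k)\le c.\tag{22}$$

For $\varepsilon=0$ we have $h=0$, so (22) holds as well.

### E.1 Proof of Theorem 1

Equations (8), (19) and (22) give $\mathcal E_0(f)=e^0_k+o(1)$. Put $\Psi=\mathcal R_1(G^0_k+U_d)$.

**Upper bound.** In case 1, take $h'=g^jU_dy$ in (21). Its degree is at most $4j+2d=2k$. Lemma B.2 gives

$$\mathcal E_1(f)\le\Psi+O\big(1/(\varepsilon D^j)\big)+O(D^{-1/2})=\Psi+o(1).$$

In case 2 we have $U_0=0$, and (22) gives the same bound.

**Lower bound.** Let $U=\Pi_d\mathcal T_1h$. Since $\mathcal T_1f=G^0_k+\mathcal T_1h$, Proposition C.1(1) and (22) imply

$$\|\mathcal T_1f-G^0_k-U\|^2=O(\varepsilon D^{j-1})=o(1).$$

Using (7), (9) and the optimality of $U_d$, we obtain

$$\mathcal E_1(f)=\Psi+\|(U-U_d)y\|_1^2+\|f-(\mathcal T_1f)y\|_1^2+o(1).$$

Comparison with the upper bound shows that both squared norms vanish. Thus $\|f-(G^0_k+U_d)y\|_1\to0$. Together with $\|h\|_0\to0$ and Lemma B.2, this proves (4). Proposition D.1 gives the remaining claims. ∎

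### E.2 Proof of Corollary 2

Replacing $G$ by $PG$ cannot increase $\mathcal R_0$, so uniqueness gives $P^\perp G^0_k=0$. The minimization defining $U_d$ separates into problems for $PU$ and $P^\perp U$.

The second problem has solution $P^\perp G^1_d$. By rotation invariance, its error is $(1-\rho)\mathcal R_1(G^1_d)\to(1-\rho)e^1_d$. This limit decreases strictly in $d$, because the update is strictly increasing and $e^1_1<e^1_0$. The value of the first problem is nonincreasing in $d$. Theorem 1 now gives both claims. ∎

### E.3 Proof of Theorem 3

Here $k=D^{o(1)}$, so $c_k=D^{o(k)}$.

(1) Fix $d\ge1$. Put $j=\lfloor(k-d)/2\rfloor=(\frac14-o(1))3^K$ and $U=G^1_d-G^0_d$. The function $h'=g^jUy$ lies in $\mathcal F_k$. Lemma B.2 gives

$$\|h'\|_0^2\le D^{-(1-o(1))j}=o(\varepsilon),\qquad \|h'-Uy\|_1=o(1).$$

By (8), (9) and Proposition D.1,

$$\|(G^0_k-G^0_d)y\|_1^2\le c\big[\mathcal R_0(G^0_d)-\mathcal R_0(G^0_\infty)\big]\le cq^d+o(1).$$

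Since $G^0_k+U=G^1_d+(G^0_k-G^0_d)$, we get $\mathcal E_1(G^0_ky+h')\le e^1_\infty+cq^{d/2}+o(1)$. Substituting in (21),

$$\frac{1-\varepsilon}{\varepsilon}\|h\|_0^2+\big[\mathcal E_1(f)-\mathcal R_1(G^1_\infty)\big]\le cq^{d/2}+o(1).$$

Both terms on the left are nonnegative and $d$ is arbitrary, so both vanish. Finally, $\mathcal R_0(G^0_k)$ lies between $\mathcal R_0(G^0_\infty)$ and $\mathcal R_0(G^0_d)$ for every fixed $d$. It therefore equals $e^0_\infty+o(1)$, and (8) gives the claim for $\mathcal E_0$.

(2) The function $h$ is odd in $y$, and $J\le3^K/4$. Proposition C.1(3) and (22) give $\|h\|_1^2\le c_kD^J\varepsilon\to0$. Since $\hat y_0=x^\top G^0_ky$, this is the claim. ∎

### E.4 Proof of Proposition 4

For $\hat y\in\mathcal P_K$, orthogonality gives

$$\mathcal L_\varepsilon(\hat y)-\mathcal L_\varepsilon(\hat y_\varepsilon)=(1-\varepsilon)\,\mathbb E_0(\hat y-\hat y_\varepsilon)^2+\varepsilon\,\mathbb E_1(\hat y-\hat y_\varepsilon)^2 .$$

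An excess loss of $o(\varepsilon)$ makes both expectations vanish. This proves the first assertion.

(1) The prediction is an affine function of the last-layer value matrices, with values in $\mathcal N_K$. Its linear part is onto for the construction in Lemma A.1(2), using one path per monomial. The entries of this linear map are polynomials in the other weights. Some maximal minor is therefore a nonzero polynomial, and the map is onto almost everywhere. Gradient flow on the resulting convex quadratic converges to $\hat y_\varepsilon$.

(2) Let $N=\dim\mathcal N_K=O(D^{2k+1})$. Let $\phi$ be the vector of functions in a basis of $\mathcal N_K$ that is orthonormal under the mixture. Let $r$ be the query label minus $\hat y_\varepsilon$, so that $\mathbb E[\phi r]=0$ and $\mathbb Er^2\le1+\sigma^2$.

Applying hypercontractivity within each family gives $\mathbb E\psi^4=O(\varepsilon^{-1})(\mathbb E\psi^2)^2$ for $\psi=r$ and for every coordinate of $\phi$. Let $\hat S$ and $\hat b$ be the sample means of $\phi\phi^\top$ and $\phi r$. Then

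$$\mathbb E\|\hat S-I\|_F^2=O\Big(\frac{N^2}{\varepsilon M}\Big),\qquad \mathbb E|\hat b|^2=O\Big(\frac{N}{\varepsilon M}\Big).$$

The excess loss of the empirical minimizer is $|\hat S^{-1}\hat b|^2$, which is $o(\varepsilon)$ in probability.

(3) By induction on (13), each $\mathsf N(a)$ is within $O(1/D)$ of a sum of $O(1)$ ordinary products $T_1X^\top X\cdots T_sX^\top$ of no greater degree. By (19) and (20), the same holds for $G^0_k$ and $U_d$. Call the approximations $\tilde G$ and $\tilde U$, with $\tilde U=0$ if $d=0$.

Let $\mathbf e$ be the label coordinate vector. Then $T=\mathbf e^\top\Gamma\operatorname{diag}(\Omega,0)\,\Gamma\mathbf e$. Multiplying a path term by $T$ therefore lengthens the path by two. It follows that $x^\top(\tilde G+g^j\tilde U)y$ is a sum of $O(1)$ path terms. Lemma A.1(2) realizes it with width $O(D)$ and $O(1)$ heads.

By (8) and Lemma B.2, its error on the common family is $\mathcal R_0(G^0_k)+O(D^{-2})+o(\varepsilon)$. Its error on the rare family is $\Phi_{k,d}+o(1)$. Theorem 1 and $\varepsilon D^2\to\infty$ show that its excess loss is $o(\varepsilon)$. ∎

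### E.5 Proof of Theorem 5

The lower bound is Proposition C.1(3). For the upper bound, take $\psi=g^Jx^\top X^\top y$. This function is odd in $y$ and has degree $2J+1\le k$ in $\Gamma$. Lemma B.2 gives $\mathbb E_0\psi^2=O(D^{-J})$. Together with (9), it also gives $\mathbb E_1\psi^2\ge\sigma^2\alpha-o(1)$. For $J=0$, both bounds follow directly from (9). ∎

For $K\ge2$, the network $\hat y_0+D^{J/4}\psi$ has vanishing excess pretraining loss and diverging error on family 1, as stated in Section 5.

### E.6 Proof of Theorem 6

(1) The minimizer satisfies $\|f\|_0+\|f\|_1=O(1)$. Put $G=\mathcal T_0f$ and $G'=G+\Pi_{k-2}(\mathcal T_1f-G)$. This pair is feasible, and Proposition C.1(2) gives $\|G'-\mathcal T_1f\|=O(D^{-1/2})$. Equation (7) then proves the lower bound.

Conversely, an optimal pair $(G,G')$ has bounded norms. The function $Gy+g(G'-G)y$ belongs to $\mathcal F_k$. By Lemma B.2, its errors are $\mathcal R_0(G)+O(D^{-1/2})$ and $\mathcal R_1(G')+O(D^{-1/2})$. This proves the upper bound.

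(2) For the upper bound on $\operatorname{Gap}(\mathcal N_K)$, apply Theorem 1 with $\varepsilon=D^{-1/2}$, so that $d=\max(k-2,0)$. The excess errors are $o(1)$ and $\Phi_{k,d}-e^1_k+o(1)\le cq^k+o(1)$.

For the lower bound, suppose that a network $x^\top f'$ has both excess errors at most $\delta\le1$. Then $\|f'\|_0=O(1)$. By (7) and strong convexity,

$$\|\mathcal T_if'-G^i_k\|\le\sqrt\delta/\sigma\qquad(i=0,1).$$

By Proposition C.1(2), the components of $\mathcal T_0f'$ and $\mathcal T_1f'$ of Hermite degree $2k-1$ differ by $o(1)$. Now $P^\perp G^0_k=0$. By (14) and (19), the corresponding component of $P^\perp G^1_k$ has squared norm

$$(1-\rho)\prod_{t=1}^k\frac{\alpha}{(\alpha+\sigma^2+e^1_{t-1})^2}+o(1)\ \ge\ (1-\rho)\theta^k-o(1).$$

The triangle inequality gives $4\delta/\sigma^2\ge(1-\rho)\theta^k-o(1)$.

Finally, consider a label-linear predictor. Projecting onto functions linear in $x$ gives a predictor $x^\top G(X)y$ and increases neither error. Its excess error on family $i$ is at least $\sigma^2\|G-G^i_\infty\|^2$. We have $P^\perp G^0_\infty=0$, and rotation invariance gives $\|P^\perp G^1_\infty\|^2=(1-\rho)\|G^1_\infty\|^2$. Moreover,

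$$\sqrt\alpha\,\|G^1_\infty\|\ge\langle G^1_\infty,X^\top\rangle=1-\mathcal R_1(G^1_\infty)\ge1-e^1_1-o(1)=\frac{\alpha}{\alpha+1+\sigma^2}-o(1).$$

Hence $\|G^1_\infty-G^0_\infty\|^2\ge(1-\rho)\theta-o(1)$, and the triangle inequality gives the bound on $\operatorname{Gap}(\mathcal C_{\rm lin})$. ∎
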